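\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\MRA}{\operatorname{MRA}}
\newcommand{\fhw}{\operatorname{fhw}}
\newcommand{\subw}{\operatorname{subw}}
\newcommand{\adw}{\operatorname{adw}}
\newcommand{\abw}{\operatorname{abw}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sh}{\operatorname{shape}}
\newcommand{\cmp}{\operatorname{cmp}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title{The cost of conjunctive queries in multiset algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the choice of multiset operators affects the number of distinct
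tuples in the intermediate results of a plan for a Boolean conjunctive query.
Queries are minimized and have no constants. Plans work on flat relations and
can test database identifiers only for equality.

We prove a lower bound, with no complexity assumption, for plans that use
arbitrary operators, arbitrary aggregates and recursion. Its exponent is
submodular width restricted to the polymatroids of finite abelian groups. The
exponent is optimal for cycles and chordal queries, among others. Free matrix
products reduce the bound by at most one third.

We also prove a dichotomy for all extensions of the multiset relational algebra
by duplicate elimination and piecewise polynomial operators. If the operators
can compare two multiplicities up to a constant factor, fixed expressions come
arbitrarily close to submodular width. Otherwise the best exponent is within a
constant factor of fractional hypertree width. SQL's \texttt{EXCEPT ALL} is of
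the first kind, and the core operators of SPARQL are of the second.
\end{abstract}

\section{Introduction}

A language that computes with multisets has to choose among several versions of
each set operator. Suppose that a tuple has $a$ copies in one relation and $b$
in another. Their union may keep $a+b$ copies or $\max(a,b)$. Their difference
may keep $\max(0,a-b)$ copies, as \texttt{EXCEPT ALL} does in SQL. It may also
act as a filter, keeping $a$ copies if $b=0$ and none otherwise. Angles and
Gutierrez~\cite{AG} review this catalogue and ask which groups of operators
belong together. They show that the core patterns of SPARQL correspond to one
such group, the \emph{Multiset Relational Algebra} (MRA), which has selection,
projection, join, arithmetic union and filter difference.

These groups are usually compared by the queries they express. But an algebra
is also the language in which plans are written, and an operator that is not
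needed to state a query may be needed to evaluate it well. As an example, let
$R(x,y)$ be a set of $N$ pairs. In $d=\pi_x(R)$ the multiplicity of a value is
its degree, and $\pi_\emptyset(R)$ has $N$ copies of the empty tuple. Writing
$\delta$ for duplicate elimination, the expression
\[
 (d\bowtie d)\ \ \texttt{EXCEPT ALL}\ \ \bigl(\delta(d)\bowtie\pi_\emptyset(R)\bigr)
\]
lists the values of degree above $\sqrt N$, and none of its parts has more than
$N$ distinct tuples. This split into heavy and light values is what allows a
4-cycle to be found in $N^{3/2}$ steps instead of $N^2$~\cite{AYZ}.

Which operators give savings of this kind? And would other operators, aggregates
or recursion give further savings? The second question is the harder one. The
known unconditional lower bounds in terms of hypergraph widths concern positive
plans~\cite{CS} or monotone circuits~\cite{FKZ24,BV}. They do not apply to a
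plan that counts, subtracts and branches on the outcome.

We study both questions for Boolean conjunctive queries, minimized and without
constants. The cost of a plan is the largest number of distinct tuples in any of
its relations, so a multiplicity is regarded as a stored number. The
\emph{exponent} of a query is the infimum of the $w$ for which some plan has
cost $O(N^w)$. Our most general plans, called \emph{procedures}, may apply any
function to multiplicities and literals, may use any aggregate, and may run for
any finite number of steps. Their restriction is that relations are flat and
that the identifiers in the database can only be tested for equality.

Table~\ref{tab} summarizes the results. In it, $\fhw$ is fractional hypertree
width and $\subw$ is submodular width. The \emph{abelian width} $\abw$ is
submodular width restricted to the polymatroids of finite abelian groups.

\begin{table}[t]
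\centering
\caption{{\sc Bounds on the exponent of a query.} $F$ is any set of piecewise
polynomial operators. It \emph{compares} if it can tell which of two
multiplicities is larger, up to a constant factor. The last two columns give
exact values.\smallskip}
\label{tab}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Plans & Lower & Upper & $k$-cycle, $k\ge4$ & $3j$-clique\\ \hline\hline
$\MRA[F]$, $F$ does not compare & $\fhw/3-1$ & $\fhw$ & $2$ & $3j/2$\\ \hline
$\MRA[F]$, $F$ compares & $\abw$ & $\subw$ & $2-1/\lceil k/2\rceil$ & $3j/2$\\ \hline
Procedures & $\abw$ & $\subw$ & $2-1/\lceil k/2\rceil$ & $3j/2$\\ \hline
\quad with matrix products & $\frac23\abw$ & $\subw$ & not determined & $j$\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
The main result is Theorem~\ref{thm:lower}: every procedure has exponent at
least $\abw$, and at least $\frac23\abw$ if matrix products are charged only
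for their input and output. The second result, Theorem~\ref{thm:dich}, divides
all sets of piecewise polynomial operators into the two classes of the table.

For \emph{language designers}, this gives a reason to single out one operator.
Among the set, lattice, arithmetic and filter operators listed in~\cite{AG},
only \texttt{EXCEPT ALL} compares, and adding it can reduce the exponent by an
unbounded factor. For \emph{developers}, whenever $\abw=\subw$, fixed
expressions with binary joins and \texttt{EXCEPT ALL} already give the best
exponent of any procedure without matrix products. For \emph{theoreticians}, a
class of queries has procedures of bounded exponent if and only if it has
bounded submodular width. This is an unconditional counterpart, for plans, of
Marx's dichotomy~\cite{Marx}. We do not determine the exact exponent of a query
with $\abw<\subw$.

Section~\ref{sec:prelim} defines plans and widths. Section~\ref{sec:twins}
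builds pairs of databases that are hard to tell apart. Section~\ref{sec:lower}
proves the lower bound for procedures. Section~\ref{sec:dich} proves the
dichotomy and draws its consequences. Section~\ref{sec:related} discusses
earlier work and what remains open.

%=====================================================================
\section{Multiset plans and conjunctive queries}
\label{sec:prelim}

\paragraph{Multiset relations.}
Fix disjoint countably infinite sets $I$ of \emph{identifiers} and $L$ of
\emph{literals} (numbers, strings, and any constant that a plan mentions). A
\emph{tuple} over a finite set $S$ of attributes is a map $t:S\to I\cup L$, and
$t[S']$ is its restriction to $S'$. A \emph{relation} $r$ over $S$ gives each
tuple a multiplicity $r(t)\in\NN$. We write $t\in r$ if $r(t)>0$, and $|r|$ for
the number of such tuples. A \emph{database} consists of finitely many finite
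relations, and its size $N$ is the sum of their sizes.

\paragraph{Operators and expressions.}
A \emph{multiset operator} is a function $f:\NN^m\to\NN$ with $f(0,\dots,0)=0$.
It acts on relations over the same attributes by
$f(r_1,\dots,r_m)(t)=f(r_1(t),\dots,r_m(t))$. Examples are arithmetic union
$\uplus$, filter difference $\setminus$, and $\delta(a)=\min(a,1)$. An operator
is \emph{piecewise polynomial} if $\NN^m$ splits into finitely many pieces, each
defined by a Boolean combination of polynomial inequalities, on each of which
$f$ is a polynomial. All coefficients are rational.

For a set $F$ of operators, the \emph{expressions} of $\MRA[F]$ are built from
the input relations and from constant tuples of literals by:
\begin{itemize}
\item renaming, and projection $\pi_S$, which adds multiplicities;
\item the join $\sigma_C(r_1\bowtie\dots\bowtie r_m)$, $m\ge1$, which multiplies
them, where $C$ is a Boolean combination of equalities among attributes and
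literals;
\item the operators $\uplus$, $\setminus$, $\delta$ and those in $F$.
\end{itemize}
This is the algebra of~\cite{AG} extended by $\delta$ and $F$. As in~\cite{CS},
a multiway join with its selection counts as one operation. That makes the lower
bounds stronger. Our main upper bound, Lemma~\ref{lem:upper}, needs only binary
joins.

\paragraph{Procedures.}
The \emph{shape} of a tuple is its class under permutations of $I$. It records
the literals of the tuple and which attributes hold equal values. We write
$\ms{\cdots}$ for a multiset. A \emph{step} defines a relation $r$ over $S$ from
earlier relations in one of the following ways, where $f$ is an arbitrary
function with values in $\NN$.
\begin{enumerate}
\item \emph{Combination.} Given $s_i$ over $S_i$ and maps $\nu_i:S_i\to S$,
\[ r(t)=f\bigl(\sh(t),\,s_1(t\circ\nu_1),\dots,s_m(t\circ\nu_m)\bigr). \]
\item \emph{Aggregation.} Given $s$ over $S'\supseteq S$,
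\[ r(t)=f\bigl(\sh(t),\,\ms{(\sh(t'),s(t')) : t'\in s,\ t'[S]=t}\bigr). \]
\item \emph{Product.} Given $s_0,s_1,s_2$ over $S,S_1,S_2$, where every
attribute of $S'=S\cup S_1\cup S_2$ lies in at least two of these three sets,
\[ r(t)=f\bigl(s_0(t),\,\ms{(s_1(t'[S_1]),s_2(t'[S_2]))}\bigr). \]
Here $t'$ ranges over the tuples over $S'$ with $t'[S]=t$, $t'[S_1]\in s_1$ and
$t'[S_2]\in s_2$.
\end{enumerate}

\begin{definition}[Procedure]
A \emph{procedure} starts from the input relations and performs combinations and
aggregations. It chooses each step, and finally an answer, as an arbitrary
function of the multiplicities in the nullary relations obtained so far. It must
stop on every database. A \emph{procedure with products} may also perform
product steps.
\end{definition}

Every expression is a procedure. Grouping with any aggregate of literals takes
two steps: an aggregation codes the value as a number, and a combination places
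it in a new column. Loops and fixpoints are covered because a termination test
is a nullary relation. Neither the arity nor the number of steps is bounded.
Product steps include matrix multiplication over any countable semiring, also
in batches and with a mask $s_0$.

Every step commutes with the permutations of $I$. Thus a procedure cannot sort
or hash identifiers, pick an arbitrary one, or collect them into a nested value.
Some such restriction is necessary. If identifiers could be read as literals,
aggregations could code each input relation as a single number, and every query
would have linear cost.

\paragraph{Queries and cost.}
A \emph{Boolean conjunctive query} $Q$ is a nonempty finite set of atoms
$R(v_1,\dots,v_m)$, $m\ge1$, whose arguments are variables. A \emph{solution} is
an assignment that sends each atom to a tuple of the corresponding relation.
Every such query is equivalent to a \emph{core}, that is, to one whose
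endomorphisms are all automorphisms. \emph{From now on, ``query'' means a
Boolean conjunctive query that is a core.} This includes those in which no
relation name is repeated.

A procedure \emph{decides} $Q$ if it answers yes exactly when $Q$ has a
solution. An expression answers yes when its result is nonempty. A plan for the
multiset of solutions, or for any projection of it, decides $Q$, so the lower
bounds apply to it as well.

The \emph{cost} on a database is the maximum of $|r|$ over the input relations
and all computed relations. We denote by $\eta_F(Q)$, $\eta(Q)$ and
$\eta^\times(Q)$ the infimum of the $w$ such that $Q$ is decided with cost
$O(N^w)$ by, respectively, an expression of $\MRA[F]$, a procedure, and a
procedure with products. Clearly $\eta^\times\le\eta\le\eta_F$.

\paragraph{Widths.}
Let $V$ be the set of variables of $Q$, and $E$ the family of the variable sets
of its atoms. The graph $G$ on $V$ joins two variables if they lie in a common
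$e\in E$. A \emph{tree decomposition} is a tree with a \emph{bag}
$B_i\subseteq V$ at each node, such that every edge of $G$ lies in a bag and the
nodes containing a given variable form a nonempty subtree. Pairwise intersecting
subtrees have a common node. Hence every clique of $G$, and in particular every
$e\in E$, lies in a bag.

For $h:2^V\to\mathbb R$, let $\width(h)$ be the minimum of $\max_i h(B_i)$ over
all tree decompositions. A \emph{polymatroid} is a monotone function $h$ with
$h(\emptyset)=0$ and $h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)$. A \emph{fractional
independent set} is a vector $\alpha\in\mathbb R_{\ge0}^V$ with $\alpha(e)\le1$
for all $e\in E$, where $\alpha(X)=\sum_{v\in X}\alpha_v$. Let $\rho^*(X)$ be
the maximum of $\alpha(X)$ over these vectors. By duality, it is also the least
total weight on $E$ that covers each variable of $X$ with weight at least~1. The
standard widths~\cite{GM,Marx11,Marx} are:
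\begin{itemize}
\item $\fhw(Q)=\width(\rho^*)$;
\item $\subw(Q)$, the supremum of $\width(h)$ over the polymatroids with
$h(e)\le1$ for all $e\in E$;
\item $\adw(Q)$, the supremum of $\width(\alpha)$ over the fractional
independent sets.
\end{itemize}

\begin{definition}[Abelian width]
Let $\Gamma$ be a nontrivial subgroup of a product $\prod_{v\in V}\Gamma_v$ of
finite abelian groups. Let $\Gamma_X$ be its projection to the coordinates in
$X$, and let $h_\Gamma(X)=\log_2|\Gamma_X|$. Then
\[ \abw(Q)=\sup_\Gamma\ \frac{\width(h_\Gamma)}{\max_{e\in E}h_\Gamma(e)}. \]
\end{definition}

The function $h_\Gamma$ is the entropy function of a uniform element of
$\Gamma$, so it is a polymatroid. Full products of cyclic groups of orders
$\lceil M^{\alpha_v}\rceil$, with $M\to\infty$, approximate any $\alpha$ up to
scaling. Together with $\subw\le\fhw$~\cite{Marx}, this gives
\[ 1\le\adw\le\abw\le\subw\le\fhw. \]

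%=====================================================================
\section{Databases that are hard to tell apart}
\label{sec:twins}

In this section we build a database where $Q$ has a solution and others where it
has none. They combine the parity construction of Cai, F\"urer and
Immerman~\cite{CFI} with a group $\Gamma\le\prod_v\Gamma_v$. The parities hide
the answer from tuples that involve too few variables. The group makes all other
tuples expensive.

\paragraph{The databases.}
Let $J_v$ be the set of edges of $G$ at $v$. We use as identifiers the triples
$(v,a,g)$ with $v\in V$, $a\in\{0,1\}^{J_v}$ and $g\in\Gamma_v$. The
\emph{colour} of such a triple is $v$, and its \emph{parity} is the sum of the
bits of $a$ modulo 2.

Consider an atom $R(v_1,\dots,v_m)$ with variable set $e$. An assignment
$\varphi(v)=(v,a_v,g_v)$, $v\in e$, is \emph{consistent} if
$(g_v)_{v\in e}\in\Gamma_e$ and $a_v(vv')=a_{v'}(vv')$ for all distinct
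$v,v'\in e$. The database $D$ contains $R(\varphi(v_1),\dots,\varphi(v_m))$ for
every atom and every consistent assignment whose identifiers are all even. For
$u\in V$, the database $D_u$ is defined in the same way, except that identifiers
of colour $u$ must be odd. All multiplicities are 1. Each of these databases has
size at most $c_Q\max_e|\Gamma_e|$, where $c_Q$ depends only on $Q$.

\begin{lemma}
\label{lem:db}
\begin{enumerate}
\item $Q$ has a solution in $D$ and none in $D_u$.
\item Each $\gamma\in\Gamma$ acts by $(v,a,g)\mapsto(v,a,g+\gamma_v)$ as an
automorphism of $D$ and of $D_u$.
\item For every path from $u'$ to $u$ in $G$, some colour-preserving permutation
of $I$ maps $D_{u'}$ onto $D_u$ and fixes all identifiers whose colour is off the
path.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $v\mapsto(v,0,0)$ is a solution in $D$. Suppose that $\varphi$ is a
solution in $D_u$. Following it by the colour map gives an endomorphism of $Q$,
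which is an automorphism. After composing with its inverse we may assume that
$\varphi(v)=(v,a_v,g_v)$ for all $v$. Then $\varphi$ is consistent on every atom,
so every edge of $G$ has the same bit at both ends, and the sum of all bits is
even. But exactly one $a_v$ is odd. This proves (1).

Item (2) is immediate. For (3), flip in every identifier the bits of the edges
of the path. This preserves consistency and, if $u\ne u'$, changes parities
exactly at $u$ and $u'$.
\end{proof}

A finite relation computed from these databases contains only identifiers of the
above form, since a tuple with any other identifier has infinitely many images
under automorphisms. So we consider only tuples $t$ made of such triples and
literals. We write $\col(t)\subseteq V$ for the set of colours in $t$.
Lemma~\ref{lem:db}(2) shows that every input or computed relation $r$ satisfies
\begin{equation}
\label{eq:orbit}
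 t\in r\quad\Longrightarrow\quad |r|\ge|\Gamma_{\col(t)}|.
\end{equation}
Thus a bound on the cost restricts the colour sets that can occur.

\paragraph{Havens.}
The next notion, from graph searching~\cite{ST}, tells us where to keep the odd
colour.

\begin{definition}[Haven]
Let $\HH$ be a nonempty family of subsets of $V$, closed under subsets. A
\emph{haven} on $\HH$ assigns to each $X\in\HH$ a connected component $\beta(X)$
of $G-X$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.
\end{definition}

We say that $X_0,X_1,X_2$ form a \emph{double cover} if each element of their
union lies in at least two of them.

\begin{lemma}
\label{lem:fool}
Let $\beta$ be a haven on $\HH$, let $u_0\in\beta(\emptyset)$, and let
$\HH_0\subseteq\HH$. Suppose that a procedure has finite cost on $D$ and on
$D_{u_0}$, and that in both runs every tuple of every relation has its colour
set in $\HH_0$. If it uses products, suppose also that the union of every double
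cover by sets of $\HH_0$ belongs to $\HH$. Then the procedure gives the same
answer on $D$ and $D_{u_0}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:db}(3), the databases $D_u$ with $u\in\beta(\emptyset)$ are
isomorphic by colour-preserving maps, so the hypothesis holds for all of them.
We show by induction that the procedure takes the same steps on $D$ and on these
$D_u$, and that each relation $r$ satisfies
\begin{equation}
\label{eq:inv}
 r^{D}(t)=r^{D_u}(t)\qquad
 \text{whenever }\col(t)\in\HH\text{ and }u\in\beta(\col(t)).
\end{equation}
For the empty tuple, (\ref{eq:inv}) says that the nullary relations agree. Hence
the next step, or the answer, is the same in all runs. It remains to prove
(\ref{eq:inv}) for each new relation. Fix $t$ and $u$, and put $X=\col(t)$.

\emph{Input relations.} The databases differ only in tuples that involve the
colour $u$, and $u\notin X$.

\emph{Combination.} We have $\col(t\circ\nu_i)\subseteq X$, and so
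$u\in\beta(\col(t\circ\nu_i))$. By induction, $f$ has the same arguments in both
runs.

\emph{Aggregation.} Group the extensions $t'$ of $t$ by their colour set
$Y\supseteq X$. If $Y\notin\HH$, no such extension belongs to $s$ in either run.
If $Y\in\HH$, choose $u'\in\beta(Y)\subseteq\beta(X)$ and a path from $u'$ to
$u$ inside $\beta(X)$. Let $\theta$ be the permutation of
Lemma~\ref{lem:db}(3). It fixes $t$, because the path avoids $X$. So it permutes
the extensions of $t$ with colour set $Y$, and it preserves their shapes. For
each of them,
\[ s^{D}(t')=s^{D_{u'}}(t')=s^{D_u}(\theta t'), \]
first by induction and then by isomorphism. Thus every group contributes the
same multiset in both runs.

\emph{Product.} If $X\notin\HH_0$, both sides of (\ref{eq:inv}) are 0. Otherwise
let $t'$ be an extension that contributes in one of the runs. The sets $X$,
$\col(t'[S_1])$ and $\col(t'[S_2])$ belong to $\HH_0$ and form a double cover, so
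$\col(t')\in\HH$. Now group by $Y=\col(t')$ and choose $u'$ and $\theta$ as
above. We obtain $s_i^D(t'[S_i])=s_i^{D_u}((\theta t')[S_i])$ for $i=1$ and
$i=2$, with the same $\theta$. The value $s_0(t)$ agrees by induction.
\end{proof}

%=====================================================================
\section{The lower bound for procedures}
\label{sec:lower}

To apply Lemma~\ref{lem:fool} we need a haven on the sets $X$ for which
$\Gamma_X$ is small. Large width only says that these sets do not suffice as the
bags of a tree decomposition. For hypergraph widths, passing from such a
statement to a haven usually loses a constant factor~\cite{AGG,GM}. We avoid the
loss by first enlarging the group.

\subsection{From groups to havens}

A \emph{separation} is a pair $(P,P')$ with $P\cup P'=V$ and no edge of $G$
between $P\setminus P'$ and $P'\setminus P$. We call a polymatroid $h$
\emph{Markov} if every separation satisfies
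\[ h(P\cap P')=h(P)+h(P')-h(V). \]

\begin{lemma}
\label{lem:markov}
Every $\Gamma\le\prod_v\Gamma_v$ is contained in a subgroup $\widehat\Gamma$
such that $\widehat\Gamma_e=\Gamma_e$ for all $e\in E$ and $h_{\widehat\Gamma}$
is Markov.
\end{lemma}

\begin{proof}
Let $\widehat\Gamma$ consist of all $\gamma\in\prod_v\Gamma_v$ whose restriction
to each $e\in E$ lies in $\Gamma_e$. It contains $\Gamma$ and has the same
projections to $E$. Given a separation $(P,P')$, each $e\in E$ is contained in
$P$ or in $P'$. So an element of $\widehat\Gamma_P$ and an element of
$\widehat\Gamma_{P'}$ that agree on $P\cap P'$ combine into an element of
$\widehat\Gamma$. The fibres of a surjective homomorphism have equal size, and
therefore
$|\widehat\Gamma|=|\widehat\Gamma_P|\,|\widehat\Gamma_{P'}|/|\widehat\Gamma_{P\cap P'}|$.
\end{proof}

The next proof follows Mazoit's proof~\cite{Mazoit} of the duality theorem of
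Seymour and Thomas~\cite{ST}. As in~\cite{DO}, submodularity takes the place of
Menger's theorem. We write $\partial C$ for the set of neighbours of $C$ outside
$C$.

\begin{lemma}
\label{lem:haven}
If $h$ is a Markov polymatroid and $\kappa=\width(h)>0$, there is a haven on
$\{X:h(X)<\kappa\}$.
\end{lemma}

\begin{proof}
Call $X$ \emph{small} if $h(X)<\kappa$, and \emph{large} otherwise. Write
$\|P,P'\|$ for $h(P\cap P')$. If $(P,P')$ and $(U,U')$ are separations, so are
$(P\cup U,P'\cap U')$ and $(P\cap U,P'\cup U')$. The Markov property and two uses
of submodularity give
\begin{equation}
\label{eq:uncross}
 \|P\cup U,P'\cap U'\|+\|P\cap U,P'\cup U'\|\le\|P,P'\|+\|U,U'\|.
\end{equation}

The \emph{private part} of a leaf of a tree decomposition is its bag minus the
bag of its neighbour. Let $\UU$ be a nonempty family closed under subsets. A
\emph{$\UU$-decomposition} is a tree decomposition in which every node with a
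large bag is a leaf, has a neighbour with a small bag, and has its private part
in $\UU$. There is no $\{\emptyset\}$-decomposition, since all its bags would be
small. Fix a maximal $\UU$ for which there is no $\UU$-decomposition.

\smallskip
\emph{Claim. Any two sets $C,C'\notin\UU$ intersect or are joined by an edge.}
\smallskip

Suppose not. We may take both sets minimal outside $\UU$. By maximality there is
a $(\UU\cup\{C\})$-decomposition $T$. It has a large leaf $\ell$ with private
part $C$. There is only one such leaf, because $C$ is nonempty and meets no other
bag. Likewise there is a decomposition $T'$ for $C'$.

Among the separations with $C\cap P'=\emptyset$ and $C'\cap P=\emptyset$, choose
$(P,P')$ with $\|P,P'\|$ minimum, and put $S=P\cap P'$. One candidate is
$(C\cup\partial C,\,V\setminus C)$, and $\partial C$ lies in the bag of the
neighbour of $\ell$. So $S$ is small.

Root $T$ at $\ell$. For a node $i\ne\ell$, let $U'_i$ be the union of the bags of
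$i$ and its descendants. Let $U_i$ be the union of the bags of all nodes that are
not proper descendants of $i$. Then $(U_i,U'_i)$ is a separation with
$U_i\cap U'_i=B_i$ and $C\cap U'_i=\emptyset$. Define new bags by $B^*_\ell=S$
and
\[ B^*_i=(P\cup U_i)\cap P'\cap U'_i=(B_i\cap P')\cup(S\cap U'_i). \]
The separation $(P\cap U_i,\,P'\cup U'_i)$ was a candidate in the choice of
$(P,P')$. Hence (\ref{eq:uncross}) gives $h(B^*_i)\le h(B_i)$.

The new bags form a tree decomposition of $G[P']$. Indeed, $P'$ avoids $C$, so
every vertex and edge of $G[P']$ lies in some $B_i$ with $i\ne\ell$. A vertex of
$P'\setminus S$ occupies its old subtree without $\ell$. A vertex of $S$ occupies
a set of nodes closed under ancestors.

If $B^*_i$ is large, then $i\neq\ell$ is a large leaf of $T$. Its parent $p$ has
a small bag, so $p\ne\ell$ and $B^*_p$ is small. Moreover $B^*_i=B_i\cap P'$,
and hence $B^*_i\setminus B^*_p\subseteq B_i\setminus B_p\in\UU$.

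By symmetry, $T'$ yields such a decomposition of $G[P]$, also with root bag $S$.
Joining the two roots by an edge gives a $\UU$-decomposition of $G$. This
contradiction proves the claim.

\smallskip
Now let $X$ be small. Consider the star with centre $X$ and a leaf $X\cup C$ for
each component $C$ of $G-X$. It is not a $\UU$-decomposition, so some component
lies outside $\UU$. By the claim this component is unique, and we call it
$\beta(X)$. If $Y\supseteq X$ is small, then $\beta(Y)$ lies in a component of
$G-X$. That component is outside $\UU$, so it is $\beta(X)$.
\end{proof}

\subsection{From havens to cost}

We can now prove the main theorem. Note that neither the hard databases nor the
constant depend on the procedure.

\begin{theorem}
\label{thm:lower}
Let $Q$ be a Boolean conjunctive query that is a core, and let $0<w<\abw(Q)$.
There is $c>0$ such that, for every large $N$, there are two duplicate-free
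databases of size at most $N$ with the following properties.
\begin{enumerate}
\item Every procedure that decides $Q$ has cost at least $cN^{w}$ on one of them.
\item Every procedure with products that decides $Q$ has cost at least
$cN^{2w/3}$ on one of them.
\end{enumerate}
If the supremum defining $\abw(Q)$ is attained, the same holds for $w=\abw(Q)$.
In all cases $\eta(Q)\ge\abw(Q)$ and $\eta^\times(Q)\ge\frac23\abw(Q)$.
\end{theorem}

\begin{proof}
Choose $\Gamma$ so that $h=h_\Gamma$, $\kappa=\width(h)$ and $d=\max_e h(e)$
satisfy $\kappa/d\ge w$. Passing to $\widehat\Gamma$ preserves $d$ and does not
decrease $\kappa$. So by Lemma~\ref{lem:markov} we may assume that $h$ is Markov.
Lemma~\ref{lem:haven} gives a haven $\beta$ on $\HH=\{X:h(X)<\kappa\}$. Fix
$u_0\in\beta(\emptyset)$.

Let $m$ be the largest integer with $c_Q2^{md}\le N$. Build $D$ and $D_{u_0}$
from the power $\Gamma^m\le\prod_v\Gamma_v^m$. Both have size at most $N$, and
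$2^{m\kappa}=\Omega(N^w)$. By (\ref{eq:orbit}), a relation that contains a tuple
with colour set $X$ has at least $2^{mh(X)}$ tuples.

If a procedure has cost below $2^{m\kappa}$ on both databases, all its colour
sets lie in $\HH$. By Lemma~\ref{lem:fool} it gives the same answer on both, and
by Lemma~\ref{lem:db}(1) it does not decide $Q$. This proves (1).

If a procedure with products has cost below $2^{2m\kappa/3}$ on both, its colour
sets lie in $\HH_0=\{X:h(X)<2\kappa/3\}$. Let $X_0,X_1,X_2\in\HH_0$ be a double
cover with union $Y$. Then $X_0\cup X_1=(X_0\cap X_1)\cup X_2=Y$, and so
\[
 2\kappa>h(X_0)+h(X_1)+h(X_2)\ge h(Y)+h(X_0\cap X_1)+h(X_2)\ge2h(Y).
\]
Hence $Y\in\HH$, and Lemma~\ref{lem:fool} applies again. This proves (2).
\end{proof}

%=====================================================================
\section{The two classes of multiset operators}
\label{sec:dich}

We now ask which operators a fixed expression needs in order to approach the
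bound of Theorem~\ref{thm:lower}. An \emph{$F$-term} is a function on $\NN^n$
built from variables, $0$ and $1$ by addition, multiplication, $\setminus$,
$\delta$ and the operators in $F$.

\begin{definition}[Comparison]
A set $F$ of operators \emph{compares} if there are an $F$-term $\cmp$ and a
constant $K$ such that, for all $a,b\ge1$,
\[ a\ge Kb\ \Rightarrow\ \cmp(a,b)>0,\qquad b\ge Ka\ \Rightarrow\ \cmp(a,b)=0. \]
\end{definition}

\texttt{EXCEPT ALL} compares, with $K=2$. The other operators listed
in~\cite{AG} are the set operators, $\min$, $\max$, $\uplus$ and $\setminus$.
For each of them, whether the result is zero depends only on which arguments are
zero. Terms inherit this property, so even together these operators do not
compare.

Reading multiplicities is not enough either. Let $\operatorname{eq}(a,b)$ be $a$
if $a=b$ and $0$ otherwise. By induction, every $\{\operatorname{eq}\}$-term
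agrees with a single polynomial outside the zero set of some nonzero polynomial.
No nonzero polynomial vanishes on a whole region $a\ge Kb$ or $b\ge Ka$, so
$\{\operatorname{eq}\}$ does not compare. On the other hand,
$\{\operatorname{eq},\min\}$ does, through $\operatorname{eq}(\min(a,b),b)$.

\subsection{Operators that compare}

The next construction is a static form of the Jaguar algorithm of Abo Khamis and
Chen~\cite{Jaguar}, which repairs violations of submodularity by splitting
values into heavy and light. We track bounds that are known in advance instead
of actual sizes, so the recursion unfolds into a single expression. The concave
correction at the end is an idea of Marx~\cite{Marx}.

\begin{lemma}
\label{lem:upper}
If $F$ compares, then for every query $Q$ and every $\varepsilon>0$ some
expression of $\MRA[F]$ with binary joins decides $Q$ with cost
$O(N^{\subw(Q)+\varepsilon})$.
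\end{lemma}

\begin{proof}
Let $w=\subw(Q)$ and $n=|V|$. Fix an integer $q\ge wn^2/\varepsilon$ and put
$\Lambda=\lfloor w(q+n^2)\rfloor+1$, so that $\Lambda>q$. The expression
$\mathbf N=\biguplus_R\pi_\emptyset(\delta R)$, taken over the input relations,
has $N$ copies of the empty tuple. For $e\in E$, let $A_e$ be the duplicate-free
relation of the assignments to $e$ that satisfy all atoms with variable set $e$.
It is computed with cost at most $N$.

A \emph{state} consists of a function $b:2^V\to\{0,\dots,\Lambda\}$ and, for each
$X$ with $b(X)<\Lambda$, a duplicate-free expression $R_X$ over $X$ with
$|R_X|=O(N^{b(X)/q})$. A solution \emph{fits} the state if its restriction to
each such $X$ lies in $R_X$. In the initial state, $b(\emptyset)=0$ and
$R_\emptyset=\delta\mathbf N$; for $e\in E$, $b(e)=q$ and $R_e=A_e$; and
$b=\Lambda$ elsewhere. Every solution fits it. We expand states into a tree by
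two rules.

\emph{Projection rule.} If $X\subset Y$ and $b(X)>b(Y)$, create one child with
$R_X:=\delta\pi_X(R_Y)$ and $b(X):=b(Y)$.

\emph{Splitting rule.} Suppose that $b$ is monotone and that, for some $X,Y$ and
$Z=X\cap Y$,
\[ b(X\cup Y)+b(Z)>b(X)+b(Y)+1. \]
Then $b(X),b(Y)<\Lambda$. Put $j=b(Y)-b(Z)+1$, so that $b(X)+j<b(X\cup Y)$. If
$b(Z)=0$, create one child with $R_{X\cup Y}:=R_X\bowtie R_Y$ and
$b(X\cup Y):=b(X)+j$.

If $b(Z)>0$, let $d=\pi_Z(R_Y)$, whose multiplicities are the degrees in $R_Y$,
and let
\[ H=\delta\,\cmp\bigl(d^{\,q},\ \delta(d)\bowtie\mathbf N^{j}\bigr). \]
Here powers are iterated joins. The term is evaluated with $\uplus$ for addition,
$\bowtie$ for multiplication, $\delta(d)$ for $1$ and $d\setminus d$ for $0$. A
tuple of $H$ has degree $\Omega(N^{j/q})$, so $|H|=O(N^{(b(Z)-1)/q})$. Every
other tuple has degree $O(N^{j/q})$. Create two children:
\begin{itemize}
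\item one with $R_Z:=H$ and $b(Z)$ decreased by 1;
\item one with $R_{X\cup Y}:=R_X\bowtie\bigl(R_Y\setminus(R_Y\bowtie H)\bigr)$
and $b(X\cup Y):=b(X)+j$.
\end{itemize}

In all cases the children are states, and a solution that fits the parent fits a
child. Each rule decreases $\sum_Xb(X)$, so the tree is finite. It does not
depend on the database.

At a leaf, $b$ is monotone and violates submodularity by at most 1. The function
$p(X)=|X|(2n-|X|)/2$ is monotone, is at most $n^2$, and satisfies
\[ p(X)+p(Y)-p(X\cup Y)-p(X\cap Y)=|X\setminus Y|\cdot|Y\setminus X|. \]
The right side is at least 1 unless $X$ and $Y$ are comparable, and for
comparable sets submodularity is trivial. So $(b+p)/(q+n^2)$ is a polymatroid
with values at most 1 on $E$. Hence there is a tree decomposition all of whose
bags satisfy $b(B_i)\le w(q+n^2)<\Lambda$.

Join each $R_{B_i}$ with the $A_e$ for which $e\subseteq B_i$, one at a time.
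Then, from the leaves of the decomposition upwards, join each relation with the
duplicate-free projections of its children to the shared variables~\cite{Yan}.
These joins only remove tuples. The result at the root is nonempty if some
solution fits the state, and it is nonempty only if $Q$ has a solution.

The required expression is the union, over all leaf states, of the nullary
projections of these results. Every subexpression has size
$O(N^{(\Lambda-1)/q})=O(N^{w+\varepsilon})$.
\end{proof}

\subsection{Operators that do not compare}

We first show that such operators cannot detect relative orders of magnitude.
For $\alpha\in\mathbb R_{>0}^n$, write $\lceil M^\alpha\rceil$ for the vector
with entries $\lceil M^{\alpha_i}\rceil$.

\begin{lemma}
\label{lem:terms}
Let $F$ be a set of piecewise polynomial operators that does not compare, and let
$\tau$ be an $F$-term in $n$ variables. For $\alpha\in\mathbb R^n_{>0}$ outside
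finitely many hyperplanes, the truth value of $\tau(\lceil M^\alpha\rceil)>0$ is
constant for large $M$, and this value does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Piecewise polynomial functions are closed under composition. So there is a finite
set $\Pi$ of nonzero polynomials whose signs at $x$ determine whether
$\tau(x)>0$. Let $\Delta$ be the set of differences of distinct exponent vectors
occurring in $\Pi$. The hyperplanes $\langle d,\alpha\rangle=0$, $d\in\Delta$,
cut the open positive orthant into open cones. Each cone determines a linear
order on the monomials of $\Pi$.

Take $K$ large in terms of the coefficients. Suppose that the values of the
monomials at $x$ come in the order of some cone, with successive ratios at least
$K$. Then each polynomial has the sign of the coefficient of its largest
monomial, so the cone determines whether $\tau(x)>0$. Call the cone \emph{live}
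or \emph{dead} accordingly. This applies to $x=\lceil M^\alpha\rceil$ for
$\alpha$ in the cone and $M$ large. It remains to show that the two kinds of
cone cannot both occur.

Suppose they do. A generic segment crosses one hyperplane at a time, so some
live cone and some dead cone share a wall. Choose a positive integer vector $p$
on this wall and on no other hyperplane, and an integer vector $z$ pointing to
the live side. After multiplying $p$ by a large integer, $p+z$ lies in the live
cone and $p-z$ in the dead one. Define
\[ \cmp(a,b)=\tau(x),\qquad\text{where } x_i=a^{p_i+z_i}\,b^{p_i-z_i}. \]
This is an $F$-term. For $d\in\Delta$ we have
$x^d=a^{\langle d,p+z\rangle}b^{\langle d,p-z\rangle}$. If
$\langle d,p\rangle\ne0$, the two exponents are nonzero integers of the same
sign. Otherwise $x^d=(a/b)^{\langle d,z\rangle}$, with a nonzero integer
exponent. So for $a\ge Kb$ the monomials come in the live order, and for
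$b\ge Ka$ in the dead order, in both cases with ratios at least $K$. Thus $F$
compares, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:blind}
Let $F$ be as in Lemma~\ref{lem:terms}. If an expression of $\MRA[F]$ decides $Q$
with cost $O(N^w)$, then there is no haven on $\{X:\rho^*(X)\le w\}$. It suffices
that the expression does so on duplicate-free databases of identifiers.
\end{lemma}

\begin{proof}
Suppose that $\beta$ is such a haven, and fix $u_0\in\beta(\emptyset)$. Let
$k\ge1$ bound the arities of the inputs and of all subexpressions. For
$x\in\NN^V$, let $D(x)$ and $D_{u_0}(x)$ be the databases of
Section~\ref{sec:twins} for the full product $\prod_v\mathbb Z_{x_v+k}$. Their
identifiers are triples $(v,a,i)$ with \emph{index} $0\le i<x_v+k$. For fixed
$(v,a)$, every permutation of the indices is an automorphism.

Call a tuple \emph{basic} if its indices are below $k$ and its literals occur in
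the expression. There are finitely many basic tuples over each attribute set.
Every tuple of an input or computed relation is the image of a basic one under
an automorphism.

We claim that, in each of the two families of databases, the multiplicity of a
basic tuple $t$ in a subexpression $r$ is an $F$-term $\tau_{r,t}(x)$. For inputs
and constants it is 0 or 1. Renaming, joins and operators clearly preserve the
claim. For projection it suffices to remove one attribute at a time. The removed
value may be a literal or an identifier of $t$, which gives finitely many basic
extensions. It may also be a new identifier $(v,a,i)$. Let $j<k$ be the number of
identifiers $(v,a,\cdot)$ in $t$. Then there are $x_v+(k-j)$ choices for $i$.
They all give the same multiplicity, and one of them gives a basic tuple. So the
sum is again a term.

Apply Lemma~\ref{lem:terms} to these finitely many terms, and call $\alpha$
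\emph{generic} if it is positive and avoids all their hyperplanes. Fix
$x^0=\lceil M_0^{\alpha^0}\rceil$, with $\alpha^0$ generic and $M_0$ large.
Suppose that a basic tuple $t$ belongs to a relation $r$ on $D(x^0)$ or on
$D_{u_0}(x^0)$. Then it also belongs to $r$ at $x=\lceil M^\alpha\rceil$, for
every generic $\alpha$ and all large $M$.

If $\alpha$ is moreover a fractional independent set, that database has size
$O(M)$, while $|r|\ge M^{\alpha(\col(t))}$ by (\ref{eq:orbit}). Hence
$\alpha(\col(t))\le w$. Generic vectors are dense among the fractional
independent sets, so $\rho^*(\col(t))\le w$. By Lemma~\ref{lem:fool} the
expression gives the same answer on $D(x^0)$ and $D_{u_0}(x^0)$, contradicting
Lemma~\ref{lem:db}(1).
\end{proof}

The last ingredient is the separator argument of~\cite{AGG,GM}, which we include
in the form we need.

\begin{lemma}
\label{lem:sep}
If $w\ge0$ and there is no haven on $\{X:\rho^*(X)\le w\}$, then
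$\fhw(Q)\le3w+3$.
\end{lemma}

\begin{proof}
Put nonnegative weights on $E$. Call a component of $G-X$ \emph{heavy} if the
members of $E$ that meet it carry more than half of the total weight. Each
$e\in E$ meets at most one component, so at most one is heavy. Some $X$ with
$\rho^*(X)\le w$ leaves no heavy component, since otherwise the heavy components
would form a haven.

Let $C$ be a nonempty connected set with $\rho^*(\partial C)\le2w+2$. By
induction on $|C|$ we decompose $G[C\cup\partial C]$ with $\partial C$ inside the
root bag. Take $X$ as above for an optimal fractional cover of $\partial C$, and
any $v\in C$. The root bag is $\partial C\cup(X\cap C)\cup\{v\}$, and its
$\rho^*$ is at most $3w+3$.

Each component $C'$ of $C\setminus(X\cup\{v\})$ lies in a component $C''$ of
$G-X$. The set $\partial C'$ is contained in the root bag, and also in
$X\cup\{v\}\cup(\partial C\cap C'')$. Since $C''$ is not heavy,
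$\rho^*(\partial C')\le w+1+(w+1)$. So we can attach a decomposition for each
$C'$. Starting from the components of $G$ proves the lemma.
\end{proof}

Together with Theorem~\ref{thm:lower}, these lemmas give the dichotomy.

\begin{theorem}
\label{thm:dich}
Let $F$ be a set of piecewise polynomial operators, and let $Q$ be a Boolean
conjunctive query that is a core.
\begin{enumerate}
\item If $F$ compares, then $\abw(Q)\le\eta(Q)\le\eta_F(Q)\le\subw(Q)$.
\item Otherwise, $\max\{\abw(Q),\ \fhw(Q)/3-1\}\le\eta_F(Q)\le\fhw(Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (1) follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:upper}. The
lower bounds in (2) follow from Theorem~\ref{thm:lower} and
Lemmas~\ref{lem:blind} and~\ref{lem:sep}. The upper bound is the usual one. For a
bag $B$, the join of the relations $\delta\pi_{e\cap B}(A_e)$, $e\in E$, has at
most $N^{\rho^*(B)}$ tuples~\cite{GM,AGM}. Compute it for every bag of an optimal
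decomposition and finish as in Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Consequences}

Let $C_k$ and $K_k$ be the queries with one binary atom, on its own relation
name, for each edge of the $k$-cycle and of the $k$-clique. Let $Q_{hb}$ be the
\emph{hyper-boat} query of~\cite{FKZ23}, with atoms $R(y_1,y_2,y_3)$,
$S(z_1,z_2,z_3)$ and $T_i(y_i,z_i)$ for $i=1,2,3$.

\begin{corollary}
\label{cor:exact}
Let $F=\{\texttt{EXCEPT ALL}\}$.
\begin{enumerate}
\item For $k\ge4$, $\eta(C_k)=\eta_F(C_k)=2-1/\lceil k/2\rceil$. For every set
$F'$ of piecewise polynomial operators that does not compare, $\eta_{F'}(C_k)=2$.
\item If the graph of a query $Q$ is chordal, then $\eta(Q)=\eta_F(Q)=\fhw(Q)$.
In particular $\eta(K_k)=k/2$ for $k\ge2$.
\item $\eta(Q_{hb})=\eta_F(Q_{hb})=2$.
\item $\eta^\times(K_{3j})=j$ for $j\ge1$. So the factor $2/3$ in
Theorem~\ref{thm:lower} is optimal.
\end{enumerate}
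\end{corollary}

\begin{proof}
(1) Let $j=\lceil k/2\rceil$. It is known that
$\subw(C_k)\le2-1/j$~\cite{ANS,FKZ23}. For the lower bound we use a clique
embedding, as in~\cite{FKZ23}. View the cycle as $2j-1$ positions, merging two
adjacent variables if $k$ is even. Consider the $2j-1$ arcs of $j-1$ consecutive
positions. Give each arc an independent bit, and let $\Gamma_v$ record the bits
of the arcs through $v$. Then $h_\Gamma(X)$ is the number of arcs that meet $X$,
which is at most $j$ on an atom. Any two arcs intersect or are adjacent, so
every tree decomposition has a bag that meets them all. Hence
$\abw(C_k)\ge(2j-1)/j$.

A set with $\rho^*<2$ contains no two nonadjacent variables, so it lies within
one atom. Removing it leaves a single component, and these components form a
haven. Lemma~\ref{lem:blind} gives $\eta_{F'}(C_k)\ge2$, and $\fhw(C_k)\le2$.

(2) Some tree decomposition has only cliques as bags, and every clique lies in a
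bag of every decomposition. So $\adw(Q)$ and $\fhw(Q)$ both equal the largest
$\rho^*$ of a clique.

(3) Let $\Gamma$ consist of the bit vectors with $y_1+y_2+y_3=z_1+z_2+z_3=0$
modulo 2. Then $h_\Gamma=2$ on every atom. In a tree decomposition, follow the
path from a bag containing all $y_i$ to a bag containing all $z_i$. Each $y_i$
occupies an initial segment of the path, each $z_i$ occupies a final segment,
and these two segments meet. At the end of the second longest initial segment,
the bag holds two $y$'s and two $z$'s, so it has $h_\Gamma=4$. Thus
$2\le\abw\le\fhw\le2$.

(4) The lower bound follows from $\abw(K_{3j})=3j/2$. For the upper bound, split
the variables into three groups of size $j$, as in~\cite{NP}. For each pair of
groups, one join lists the assignments that satisfy the atoms inside the pair.
There are at most $N^j$ of them, since $j$ atoms cover these variables. One
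product step on the three lists, followed by an aggregation, decides the query.
\end{proof}

Marx proved that a class of hypergraphs has bounded submodular width if and only
if it has bounded adaptive width~\cite{Marx}. He also gave a class of bounded
adaptive width and unbounded fractional hypertree width~\cite{Marx11}. Since
$\adw\le\abw$, Theorems~\ref{thm:lower} and~\ref{thm:dich} yield the following.

\begin{corollary}
\label{cor:classes}
Let $\mathcal Q$ be a class of Boolean conjunctive queries that are cores, and
let $F$ be a set of piecewise polynomial operators.
\begin{enumerate}
\item Each of $\eta$ and $\eta^\times$ is bounded on $\mathcal Q$ if and only if
$\subw$ is. The same holds for $\eta_F$ if $F$ compares.
\item If $F$ does not compare, $\eta_F$ is bounded on $\mathcal Q$ if and only if
$\fhw$ is.
\end{enumerate}
In particular, on some class the exponent is bounded with \texttt{EXCEPT ALL} and
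unbounded for every such $F$ that does not compare.
\end{corollary}

\paragraph{SPARQL patterns.}
The patterns built with AND, UNION, OPT, FILTER, MINUS and SELECT, as defined
in~\cite{AG}, fall in the second class. Regard a database of binary relations as
an RDF graph, and treat its predicates and the constants of the pattern as
literals. Represent a multiset of mappings by one relation for each possible
domain. Triple patterns then have linear cost, and AND, UNION, FILTER and SELECT
translate domain by domain.

For relations $r$ over $S$ and $s$ over $S'$, MINUS uses
$r\setminus(r\bowtie\pi_{S\cap S'}s)$ when $S\cap S'\ne\emptyset$. OPT uses
$\sigma_C(r\bowtie s)$ and $r\setminus\pi_S\sigma_C(r\bowtie s)$. None of these
relations is larger than the result of some subpattern. So
Lemma~\ref{lem:blind}, with $F=\emptyset$, applies to the number of distinct
mappings of the subpatterns. For instance, no such pattern detects 4-cycles with
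cost $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.

%=====================================================================
\section{Related Work and Conclusions}
\label{sec:related}

The expressive power of multiset operators was studied by Grumbach and
Milo~\cite{GrM} and by Libkin and Wong~\cite{LW}, and for SPARQL
in~\cite{AG,AGH}. Allowing arbitrary functions and aggregates on numbers while
keeping the other values unordered goes back at least to Hella et
al.~\cite{HLNW}. These works ask which queries can be stated, whereas all our
algebras can state every conjunctive query.

Intermediate results of join-project plans were studied by Atserias, Grohe and
Marx~\cite{AGM} and by Ngo et al.~\cite{NPRR}. Chen and Schneider~\cite{CS}
determine the best exponent among select-project-join-union plans, and our cost
measure is theirs. Leinders and Van den Bussche~\cite{LV} allow difference, and
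show that a relational algebra expression has either linear or at least
quadratic cost. Their cloning of values is a precursor of
Lemma~\ref{lem:blind}.

Submodular width is due to Marx~\cite{Marx}. It is reached, up to lower order
factors, by PANDA~\cite{ANS} and Jaguar~\cite{Jaguar}, and it is combined with
matrix multiplication in~\cite{AHS}. Lemma~\ref{lem:upper} does not improve these
running times. It shows that a fixed expression with any comparing operator is
enough.

Lower bounds near submodular width have been of two kinds. Those of
Marx~\cite{Marx}, Fan, Koutris and Zhao~\cite{FKZ23}, and Bringmann and
Gorbachev~\cite{BG25} cover broad classes of algorithms but rest on complexity
conjectures. The clique embeddings of~\cite{FKZ23} give groups as in
Corollary~\ref{cor:exact}(1), so abelian width is at least the embedding power
defined there. The bounds of Fan, Koutris and Zhao~\cite{FKZ24} and of Berkholz
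and Vinall-Smeeth~\cite{BV}, and see also~\cite{Map}, are unconditional and need
no symmetry, but they concern circuits without negation or subtraction. To our
knowledge, Theorem~\ref{thm:lower} is the first unconditional bound in terms of
these widths for plans with counting, subtraction and recursion. Its price is
the restriction on identifiers.

Using a robber's strategy to hide the odd vertex of the construction
of~\cite{CFI} is a standard way to bound the number of variables in counting
logics~\cite{ABD,DR}. Its application to cores appears in~\cite{ABDal,BC}. Dawar,
Pago and Seppelt~\cite{DPS} relate symmetric algebraic circuits to treewidth.
Those results measure variables, or size as a function of the domain. Here the
group turns a bound on the number of tuples into a restriction on colours, and
Lemma~\ref{lem:markov} makes that restriction match the width exactly. The factor
$2/3$ parallels Lanzinger's approximation of submodular width by a
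branchwidth~\cite{Lan}.

\medskip

For conjunctive queries, a coarse comparison of multiplicities is what separates
the piecewise polynomial operators. Without it, plans stay within a constant
factor of fractional hypertree width. With it they reach submodular width, and no
further operator, aggregate or loop makes the exponent bounded on any new class
of queries. The core of SPARQL lacks this comparison, which matters if its
algebra is also to serve as a language of plans.

Two questions remain open. One is the exact exponent between $\abw$ and $\subw$.
In view of the separations among widths in~\cite{LMS,BG26}, the two bounds should
not be expected to meet for every query. The other is what can be proved for
plans with nested values, which can merge interchangeable identifiers and so
escape the argument of Section~\ref{sec:twins}.

\end{document}
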